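# Sharp Approximation and Robustness Rates for Posterior Projection on Any Partial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratigraphic constraints can be imposed on a posterior distribution by projecting its draws onto the isotonic cone of a directed acyclic graph. Bouafia, Philippe and Guérin proposed robust versions of this projection. They showed that these approximate the quadratic projection when the hyperparameter is large compared with the largest residual or with the range of the data. We remove both requirements in the Gaussian model, and we allow arbitrary outliers. Let $D$ be the expected number of blocks of the quadratic projection. With unit noise, on every graph and for every chronology, each Huber solution lies within mean squared distance $e^{-\delta^2/4+O(\delta)}D$ of the quadratic projection. For the log-hyperbolic cosine loss the bound is $O(\kappa^{-2}D)$. Under a truncated distance, $k$ arbitrary outliers add only $O(k\delta)$ and $O(k\kappa)$, respectively. The exponent $1/4$, the rate $\kappa^{-2}$ and the term $k\delta$ are all optimal. No Tikhonov regularization is needed, and the upper bounds pass to the projected posteriors in Wasserstein distance.

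## 1 Introduction

The ages of samples from a stratigraphic sequence obey a known partial order, and a few of the measurements are often grossly wrong. Bouafia et al. (2026a) impose the order by applying weighted isotonic regression $T_{\mathcal P}$ to each draw from an unconstrained posterior. To cope with outliers, Bouafia et al. (2026b), cited below as BPG, use instead a Huber map, a monotone baseline (MBL) map or a log-cosh map.

BPG show that the first two maps can be set-valued, and they restore uniqueness with a Tikhonov term. They then compare all three maps with $T_{\mathcal P}$.

- The regularized Huber map equals $T_{\mathcal P}$ at $y$ if $\delta\ge\|y-T_{\mathcal P}(y)\|_\infty$, and a similar threshold applies to the MBL map (their Propositions 3.7 and 3.12).
- The log-cosh map is within distance $(\max y-\min y)^3(\sum_iw_i)^{1/2}/(3\kappa^2)$ of $T_{\mathcal P}(y)$ (their Proposition 3.17).

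These results apply only when the loss is effectively quadratic on the data. On a chain of $n$ equal ages, the first requires $\delta$ of order at least $\sqrt{\log n}$ noise units. One large outlier makes both uninformative. They therefore leave open whether a single hyperparameter can give both agreement with $T_{\mathcal P}$ and resistance to outliers.

Other work on robust isotonic regression addresses different questions. Solution sets for convex losses are described by Mösching and Dümbgen (2020), Jordan et al. (2022) and Chatterjee and Ghoshal (2026). On a chain, Álvarez and Yohai (2012) obtain pointwise limit laws and an asymptotic breakdown bound for isotonic M-estimators. Han and Wellner (2018) and Baraud (2026) study univariate isotonic least squares under heavy tails. We know of no sharp finite-sample comparison of the robust and quadratic fits on general orders.

We make three contributions. First, Theorem 4.4 compares any robust solution, computed from contaminated data, with the quadratic projection of the clean data $Y$. For the Huber loss with unit noise and $\delta\ge1$, it gives
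$$
\mathbb E\sum_{i=1}^n\min\{(\hat\theta_i-T_{\mathcal P}(Y)_i)^2,1\}\le C\big(e^{-\delta^2/4+C\delta}D+k\delta\big),
$$
where $C$ is absolute and $k$ is the number of outliers. When $k=0$ the truncation can be dropped. The graph and the chronology enter only through $D$, the usual upper bound on the risk of $T_{\mathcal P}$ itself. This can be far smaller than $n$: on a chain of equal ages it is about $\log n$.

Second, we prove matching lower bounds for both Huber terms and for the log-cosh approximation rate.

Third, we deduce bounds for the diameter of the solution set and for the projected posterior. We also show that the bound under contamination is lost if a fixed Tikhonov term is kept.

Section 2 sets up the model and the tools. Section 3 bounds the response of the isotonic cone to sparse perturbations. Section 4 contains the main theorem and the lower bounds, and Section 5 treats projected posteriors.

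## 2 Background

### 2.1 Model and projection maps

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $V=\{1,\dots,n\}$, with isotonic cone
$$\mathcal P=\{x\in\mathbb R^n:x_i\le x_j\ \text{for all }(i,j)\in E\}.$$
For $\theta\in\mathcal P$, we observe
$$
Y=\theta+e,\qquad e_i=\sigma_iZ_i,\qquad Z\sim\mathcal N(0,I_n).
$$
Put $w_i=\sigma_i^{-2}$, $\sigma=\max_i\sigma_i$ and $\langle x,y\rangle_W=\sum_iw_ix_iy_i$. Let $T_{\mathcal P}$ be the $\|\cdot\|_W$-projection onto $\mathcal P$, and set $u=T_{\mathcal P}(Y)-\theta$.

The blocks of $T_{\mathcal P}(Y)$ are the connected components of the graph that keeps only the edges along which $T_{\mathcal P}(Y)$ is constant. Let $D$ be their expected number. The projection inequality and Stein's formula (Meyer and Woodroofe, 2000; Chen et al., 2020) give
$$
\mathbb E\|u\|_W^2\le\mathbb E\langle e,u\rangle_W=D, \tag{1}
$$
with equality when $\theta$ is constant.

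A *$k$-contamination* of $Y$ is a random vector $Y^\circ$ that differs from $Y$ in at most $k$ coordinates. The positions and the new values may depend on $Y$ in any way.

Given losses $\rho_i(z)=2\int_0^z\psi_i$, define
$$
\mathcal S(y)=\arg\min_{x\in\mathcal P}H_y(x),\qquad H_y(x)=\sum_iw_i\rho_i(y_i-x_i).
$$
We fix $R\ge1$ and assume the following throughout.

**(A)** Each $\psi_i$ is odd, nondecreasing and 1-Lipschitz, with $\psi_i'\ge1/3$ almost everywhere on $[-\sigma/R,\sigma/R]$. Moreover, $\sigma_i\ge\sigma/R$.

This covers the quadratic loss and all the losses of BPG:

- the Huber family $\psi_i(z)=\max(-\tau_i,\min(\tau_i,z))$ with $\tau_i\ge\sigma/R$, where $\tau_i=\delta$ gives the Huber map and $\tau_i=\eta/(2w_i)$ gives the MBL map;
- the log-cosh loss, $\psi_i(z)=\kappa\tanh(z/\kappa)$ with $\kappa\ge\sigma/R$.

We write $\tau=\max_i\sup\psi_i$, with the convention $k\tau=0$ when $k=0$. The letters $c,C$ denote positive constants that depend only on $R$ and may change from line to line. The constants $C_0,C_1,C_2$ are absolute. In proofs of upper bounds we rescale so that $\sigma=1$, and then $1\le w_i\le R^2$.

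The set $\mathcal K=\mathcal P-\theta$ is closed and convex, and it contains $0$. It is stable under coordinatewise maximum and minimum and under adding constants. Define
$$
\Gamma=\mathbb E\max_{v\in\mathcal K}\{2\langle Z,v\rangle-\|v\|^2\}.
$$

**Proposition 2.1.** *We have $\Gamma\le2R^2D$. For $0<\nu\le1$,*
$$
\mathbb E\max_{v\in\mathcal K}\{\langle Z,v\rangle-\nu\|v\|^2/2\}\le\Gamma/(2\nu). \tag{2}
$$

*Proof.* Inequality (2) follows from $\nu\mathcal K\subset\mathcal K$.

The vector $u$ maximizes $2\langle e,v\rangle_W-\|v\|_W^2$ over $\mathcal K$, so by (1) this maximum has mean at most $2D$. Each $w_ie_i$ is distributed as $Z_i$ plus an independent centered Gaussian variable. Jensen's inequality and $R^{-2}\mathcal K\subset\mathcal K$ then give
$$2D\ge\mathbb E\max_{v\in\mathcal K}\{2\langle Z,v\rangle-R^2\|v\|^2\}\ge\Gamma/R^2.\qquad\square$$

### 2.2 Standard tools

We write $I(\cdot\,;\cdot)$ for mutual information in nats.

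**I-MMSE formula** (Guo et al., 2005). Let $X$ be a bounded random vector independent of $Z$, and let $m(s)=\mathbb E\|X-\mathbb E[X\mid sX+Z]\|^2$. Then $m$ is nonincreasing and $I(X;sX+Z)=\int_0^st\,m(t)\,dt$.

**Entropy inequality.** If $\mathbb Ee^{F(X,y)}\le1$ for each fixed $y$, then $\mathbb EF(X,X')\le I(X;X')$.

**Marton's inequality** (Marton, 1996; Boucheron et al., 2013, Chapter 8). Let $\pi$ be a product law on $\{0,1\}^N$ and let $\pi'$ be any law on this set. There is a coupling of $X\sim\pi'$ and $\tilde X\sim\pi$ such that
$$\sum_l\mathbb E\big[\mathbb P(\tilde X_l\ne X_l\mid X)^2\big]\le2\,\mathrm{KL}(\pi'\|\pi).$$

**Contraction** (Meir and Zhang, 2003). Let $r_i$ be independent uniform signs, let $f_i$ be $L_i$-Lipschitz, and let $F$ be any function on the index set. Then
$$\mathbb E\sup_v\Big\{\sum_ir_if_i(v_i)+F(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_ir_iL_iv_i+F(v)\Big\}.$$

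**Harris's inequality** (Harris, 1960). A nondecreasing function and a nonincreasing function of independent real variables have nonpositive covariance.

**Convex order.** The mean of a convex function of independent variables does not decrease when each variable is increased in convex order. A symmetric variable on $\{0,\pm1\}$ increases in this order with its probability of being nonzero, and it is dominated by $2Z_1$.

## 3 Sparse perturbations of the isotonic cone

The Huber and quadratic scores differ only at large residuals. We therefore need to show that a perturbation carried by a fraction $p$ of the samples has an effect of order about $\sqrt p\,\Gamma$.

Let $\xi^p=b-b'$, where the $2n$ coordinates of $(b,b')$ are independent Bernoulli$(p)$ variables. For $A\subset V$, write $x(A)=\sum_{i\in A}x_i$.

The following observation is used twice. Let $\mathcal L\subset\mathbb R_+^n$ be stable under coordinatewise maximum, and let $q_i\ge0$ be functions. Then
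$$
\Lambda(x)=\sup_{v\in\mathcal L}\Big\{\langle x,v\rangle-\sum_iq_i(v_i)\Big\}\quad\text{is superadditive on }\mathbb R_+^n. \tag{3}
$$
Indeed, $\langle x+x',v\vee v'\rangle\ge\langle x,v\rangle+\langle x',v'\rangle$ and $q_i(v_i\vee v_i')\le q_i(v_i)+q_i(v_i')$.

The next proof splits a process into a part controlled by the Gaussian process and a positive part, as in Talagrand's decomposition theorems (Talagrand, 2021). Step 1 is a penalized form of the area identity of Zadik (2026), and Step 2 is a mutual-information chaining in the spirit of Asadi et al. (2018). The order structure enters in Step 4.

**Lemma 3.1.** *Let $\mathcal A$ be a family of subsets of $V$ that contains $\emptyset$ and is closed under unions and intersections. Let $a\in\mathbb R^n_+$, and put*
$$\mathcal C(\xi,\mu)=\mathbb E\max_{A\in\mathcal A}\{\xi(A)-\mu a(A)\}.$$
*For $\mu>0$, every integer $\ell\ge2$ and $0<p\le1/\ell$,*
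$$
\mathcal C(\xi^p,\mu)\le100\ell\sqrt p\ \mathcal C\Big(Z,\frac{\mu}{100\ell\sqrt p}\Big)+\frac{100}{\ell}\,\mathcal C\Big(\xi^{\ell p},\frac\mu{100}\Big).
$$

*Proof.* Write $X=(b,b')$ and $\xi=\xi^p$, and take $Z$ independent of $X$. Let $U=U(X)$ maximize $\xi(A)-\mu a(A)$ over $\mathcal A$. Set
$$
\alpha=\mathbb Ea(U),\qquad\nu=\frac{\mu}{100\ell\sqrt p},\qquad\mu'=\frac{\mu}{100},\qquad B=\mathcal C(Z,\nu)+\nu\alpha .
$$

*Step 1: a noisy observation of $U$.* Let $m(s)$ and $I(s)$ be the minimum mean squared error and the mutual information for recovering $\mathbf 1_U$ from $O_s=s\mathbf 1_U+Z$. Consider
$$
f(s)=\max_{A\in\mathcal A}\{Z(A)-\nu a(A)-s|A\triangle U|/2\}.
$$
The expression in braces equals $O_s(A)-\nu a(A)-s|A|/2-s|U|/2$. A maximizer $A_s$ can thus be chosen as a function of $O_s$, and so $m(s)\le\mathbb E|A_s\triangle U|$.

The function $f$ is piecewise affine, with $f'(s)=-|A_s\triangle U|/2$ almost everywhere. It is bounded below by $Z(U)-\nu a(U)$. Integrating in $s$ and taking expectations gives the first bound below, and the other two follow from it:
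$$
\int_0^\infty m(s)\,ds\le2B,\qquad s\,m(s)\le2B,\qquad I(s)\le2sB. \tag{4}
$$

*Step 2: chaining.* Let $s_j=2^{-j}\sqrt p$. For each $j\ge0$, make an observation at level $s_j$ with fresh noise, and draw $U_j$ from the conditional law of $U$ given that observation. The $U_j$ are conditionally independent given $X$. Each has the law of $U$, and $\mathbb E|U_j\triangle U|=2m(s_j)$. Hence
$$
I(X;U_j,U_{j+1})\le2I(s_j),\qquad\mathbb E|U_j\triangle U_{j+1}|\le4m(s_{j+1}).
$$
For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda\xi_i}\le e^{2p\lambda^2}$. The entropy inequality with $\lambda=2^{-j}$ gives
$$
\mathbb E[\xi(U_j)-\xi(U_{j+1})]\le\sqrt p\,\big\{2I(s_j)/s_j+8s_jm(s_{j+1})\big\}.
$$
Since $\sum_{j:s_j\ge t}1/s_j\le2/t$, the I-MMSE formula yields $\sum_jI(s_j)/s_j\le2\int m\le4B$. Monotonicity of $m$ yields $\sum_js_jm(s_{j+1})\le4\int m\le8B$. Also $\mathbb E\xi(U_j)\to0$ by Pinsker's inequality, because $I(X;U_j)\to0$. Therefore
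$$
\mathbb E\xi(U_0)\le72\sqrt p\,B. \tag{5}
$$

*Step 3: decoupling the remainder.* We have
$$\xi(U)-\xi(U_0)\le b(U\setminus U_0)+b'(U_0\setminus U).$$
Apply Marton's inequality conditionally on $U_0$. It provides $\tilde X=(\tilde b,\tilde b')$, with the law of $X$ and independent of $U_0$, such that the variables $\pi_l=\mathbb P(\tilde X_l\ne X_l\mid X,U_0)$ satisfy
$$\sum_l\mathbb E\pi_l^2\le2I(X;U_0)\le4\sqrt p\,B.$$
Since $1\le2(1-\pi_l)+\pi_l^2$, we have $X_l\le2\mathbb E[\tilde X_l\mid X,U_0]+\pi_l^2$. The sets $U$ and $U_0$ are functions of $(X,U_0)$, so
$$
\mathbb E[\xi(U)-\xi(U_0)]\le2\,\mathbb E\big[\tilde b(U\setminus U_0)+\tilde b'(U_0\setminus U)\big]+4\sqrt p\,B. \tag{6}
$$

*Step 4: taking unions.* Fix the value of $U_0$ and put $q=\ell p\mathbf 1+\mu'a$. The families $\{A\setminus U_0:A\in\mathcal A\}$ and $\{U_0\setminus A:A\in\mathcal A\}$ are both closed under unions. For either family, let $\Lambda(x)=\max_S\{x(S)-q(S)\}$.

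A vector of independent Bernoulli$(\ell p)$ variables is a sum of $\ell$ dependent vectors, each with the law of $b$. By (3) and Jensen's inequality,
$$
\ell\,\mathbb E\Lambda(\tilde b)\le\mathbb E\max_S\{\xi^{\ell p}(S)-\mu'a(S)\}\le\mathcal C(\xi^{\ell p},\mu')+\mu'a(U_0).
$$
For the first family, the last inequality follows from $\mathbf 1_{A\setminus U_0}=\mathbf 1_{A\cup U_0}-\mathbf 1_{U_0}$. For the second, use $\mathbf 1_{U_0\setminus A}=\mathbf 1_{U_0}-\mathbf 1_{A\cap U_0}$, the bound $a(A\cap U_0)\le a(U_0)$, and the symmetry of $\xi^{\ell p}$.

By (4), $\mathbb Eq(U\triangle U_0)\le4\ell\sqrt pB+2\mu'\alpha$. Averaging over $U_0$, the expectation on the right of (6) is therefore at most
$$
(2/\ell)\,\mathcal C(\xi^{\ell p},\mu')+4\ell\sqrt p\,B+3\mu'\alpha.
$$
Combining this with (5), (6) and $76+8\ell\le46\ell$, we get
$$
\mathbb E\xi(U)\le46\ell\sqrt p\,\{\mathcal C(Z,\nu)+\nu\alpha\}+(4/\ell)\,\mathcal C(\xi^{\ell p},\mu')+6\mu'\alpha .
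$$
The terms in $\alpha$ add up to $0.52\,\mu\alpha$. Since $\mathcal C(\xi,\mu)=\mathbb E\xi(U)-\mu\alpha$ and $\mathcal C\ge0$, the lemma follows. $\square$

**Proposition 3.2.** *Let $\varpi(p)=\sqrt p\exp\big(C_1\sqrt{1+\log(1/p)}\big)$, where $C_1$ is a large absolute constant. For $0<p\le1$,*
$$
\mathbb E\max_{v\in\mathcal K}\{\langle\xi^p,v\rangle-\sqrt p\,\|v\|^2/2\}\le\varpi(p)\,\Gamma .
$$

*Proof.* Each $v\in\mathcal K$ splits into $v\vee0$ and $v\wedge0$, which lie in $\mathcal K$ and have disjoint supports. Reversing the edges and the sign of $\theta$ exchanges the two parts and preserves $\Gamma$. It thus suffices to treat $v\ge0$.

Call $A$ an upper set if $\mathbf 1_A\in\mathcal P$. For $t\in\mathbb R$, let $\mathcal C_t$ be the functional of Lemma 3.1 for
$$\mathcal A_t=\{A\cap\{\theta\le t\}:A\text{ is an upper set}\},\qquad a^t_i=(t-\theta_i)_+.$$
For $v\ge0$ in $\mathcal K$, the set $A_t=\{i:\theta_i\le t<\theta_i+v_i\}$ belongs to $\mathcal A_t$, and
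$$
\langle\xi,v\rangle-\mu\|v\|^2/2=\int\{\xi(A_t)-\mu a^t(A_t)\}\,dt .
$$
So it is enough to bound $\int\mathcal C_t(\xi^p,\sqrt p)\,dt$.

We first treat Gaussian noise. Let $0<\nu\le1$ and $z=\theta+Z/\nu$, and let $x$ be the Euclidean projection of $z$ onto $\mathcal P$. Then $(z-x)(A)\le0$ for every upper set $A$, with equality for $A=\{x>t\}$. Hence $\{x>t\}$ maximizes $z(A)-t|A|$ over upper sets. For $A\in\mathcal A_t$, the set $A\cup\{\theta>t\}$ is an upper set, so
$$
Z(A)-\nu a^t(A)\le\nu\sum_i(\mathbf 1_{x_i>t}-\mathbf 1_{\theta_i>t})(z_i-t).
$$
The right side integrates in $t$ to $\langle Z,x-\theta\rangle-\nu\|x-\theta\|^2/2$. By (2),
$$
\int\mathcal C_t(Z,\nu)\,dt\le\Gamma/(2\nu). \tag{7}
$$

Now let $\ell=\lceil\exp\sqrt{1+\log(1/p)}\rceil$, and let $J$ be the largest integer with $\ell^Jp\le1$. Put $p_j=\ell^jp$ and $\mu_j=100^{-j}\sqrt p$. Apply Lemma 3.1 at $(p_j,\mu_j)$ for $j=0,\dots,J-1$, and bound the last term by $\mathcal C_t(\xi^{p_J},\mu_J)\le\mathcal C_t(2Z,\mu_J)$. By (7),
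$$
\int\mathcal C_t(\xi^p,\sqrt p)\,dt\le\sum_{j<J}\Big(\frac{100}\ell\Big)^j\frac{(100\ell)^2p_j}{2\mu_j}\,\Gamma+\Big(\frac{100}\ell\Big)^J\frac{2\Gamma}{\mu_J}\le3\cdot100^{2J}\ell^2\sqrt p\,\Gamma,
$$
where we used $\ell^{-J}<\ell p$. Since $J\le\sqrt{1+\log(1/p)}$, the result follows. $\square$

**Corollary 3.3.** *Let $\zeta_1,\dots,\zeta_n$ be independent and square-integrable.*

*(a) Suppose $|\zeta_i|\le F(|Z_i|)$ with $F$ nondecreasing. Let $\phi$ be 1-Lipschitz, and let $v$ be a square-integrable random element of $\mathcal K$, possibly dependent on $\zeta$. Then*
$$
\Big|\mathbb E\sum_i(\zeta_i-\mathbb E\zeta_i)\phi(v_i)\Big|\le C(\Gamma+\mathbb E\|v\|^2)\sum_{j\ge1}F(j)e^{-j^2/4+C_2j}.
$$

*(b) Suppose $\mathbb E\zeta_i=0$ and $\mathbb E\zeta_i^4\le s^4$. Then, for $\mu>0$,*
$$\mathbb E\max_{v\in\mathcal K}\{\langle\zeta,v\rangle-\mu\|v\|^2\}\le C(s+s^2/\mu)\Gamma.$$

*Proof.* Let $\beta_i$ be independent indicators with means at most $p$, and let $p'=\min(p,1/2)$. Consider
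$$\mathbb E\max_{v\in\mathcal K}\Big\{\pm\sum_i(\beta_i-\mathbb E\beta_i)\phi(v_i)-\sqrt{p'}\,\|v\|^2/2\Big\}.$$
By Jensen's inequality we may replace $\mathbb E\beta_i$ by an independent copy $\beta'_i$. Contraction then removes $\phi$. Finally, $\beta_i-\beta'_i$ is dominated by $\xi_i^{p'}$ in convex order. Proposition 3.2 therefore gives
$$
\Big|\mathbb E\sum_i(\beta_i-\mathbb E\beta_i)\phi(v_i)\Big|\le C\varpi(p)(\Gamma+\mathbb E\|v\|^2).
$$
Write $\zeta_i=\int_0^\infty(\mathbf 1_{\zeta_i>x}-\mathbf 1_{\zeta_i<-x})\,dx$, and set $\varpi(0)=0$. If $\mathbb P(|\zeta_i|>x)\le\pi(x)\le1$ for all $i$, then
$$
\Big|\mathbb E\sum_i(\zeta_i-\mathbb E\zeta_i)\phi(v_i)\Big|\le Q\,(\Gamma+\mathbb E\|v\|^2),\qquad Q=C\int_0^\infty\varpi(\pi(x))\,dx. \tag{8}
$$

For (a), take $\pi=1$ below $F(1)$, $\pi=e^{-j^2/2}$ on $[F(j),F(j+1))$ for $j\ge1$, and $\pi=0$ elsewhere.

For (b), take $\pi(x)=\min(1,s^4/x^4)$, which gives $Q\le Cs$. Apply (8) with $\phi$ the identity to $tv$, where $v$ is the maximizer and $t=\min(1,\mu/Q)$. This gives $\mathbb E\langle\zeta,v\rangle-\mu\mathbb E\|v\|^2\le Q\Gamma/t$. $\square$

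## 4 Robust maps and the quadratic projection

### 4.1 Solution set and tails

Extremal solutions are known to exist (Jordan et al., 2022). We include the short lattice argument, in the manner of Topkis (1978), because we need their monotonicity.

**Proposition 4.1.** *The set $\mathcal S(y)$ has a least element $T^-(y)$ and a greatest element $T^+(y)$. Both maps are nondecreasing, translation-equivariant, 1-Lipschitz for $\|\cdot\|_\infty$, and equal to the identity on $\mathcal P$.*

*Proof.* By coercivity, $\mathcal S(y)$ is nonempty and compact. Let $y\le y'$, $x\in\mathcal S(y)$ and $x'\in\mathcal S(y')$. Convexity of each $\rho_i$ gives
$$H_y(x\wedge x')+H_{y'}(x\vee x')\le H_y(x)+H_{y'}(x').$$
Hence $x\wedge x'\in\mathcal S(y)$ and $x\vee x'\in\mathcal S(y')$. The case $y=y'$ gives the extremal elements, and the general case gives monotonicity. Equivariance is clear, and with monotonicity it implies the Lipschitz bound. The last claim holds because $\rho_i$ vanishes only at $0$. $\square$

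Let $[x]_1$ denote $x$ clipped coordinatewise to $[-1,1]$. Recall that $\sigma=1$.

**Lemma 4.2.** *Let $Y^\circ$ be a $k$-contamination of $Y$, and let $\hat\theta\in\mathcal S(Y^\circ)$. For $x\in\mathcal P$ and $g=[\hat\theta-x]_1$, we have $x+g\in\mathcal P$ and*
$$
\sum_iw_i\psi_i(Y_i-x_i-g_i)g_i\ge-2R^2k\tau. \tag{9}
$$
*If $k=0$, the same holds for $g=\hat\theta-x$. Moreover,*
$$\mathbb E\|[\hat\theta-\theta]_1\|^2\le C(\Gamma+k\tau).$$

*Proof.* The vector $x+g$ is the coordinatewise median of $x-\mathbf 1$, $\hat\theta$ and $x+\mathbf 1$, so it lies in $\mathcal P$. Likewise $\hat\theta-g\in\mathcal P$. First-order optimality gives
$$\sum_iw_i\psi_i(Y_i^\circ-\hat\theta_i)g_i\ge0.$$
Replacing $Y^\circ$ by $Y$ changes this sum by at most $2R^2k\tau$. Replacing $\hat\theta_i$ by $x_i+g_i$ can only increase each term, since $\psi_i$ is nondecreasing. This proves (9). The unclipped version is the first-order condition itself.

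Now take $x=\theta$, and let $f_i(t)=w_i\psi_i(e_i-t)t$ for $|t|\le1$. We have $\mathbb E\psi_i(e_i)=0$, and (A) gives $\mathbb E\psi_i'(e_i-t)\ge c$ for $|t|\le1$. Hence $\bar f_i(t):=\mathbb Ef_i(t)\le-ct^2$. By (9),
$$
\frac c2\|g\|^2\le2R^2k\tau+\max_{v\in\mathcal K\cap[-1,1]^n}\Big\{\sum_i(f_i-\bar f_i)(v_i)-\frac c2\|v\|^2\Big\}.
$$
Each $f_i$ is $R^2(|Z_i|+2)$-Lipschitz. By symmetrization and contraction, the mean of this maximum is at most $\mathbb E\max_{\mathcal K}\{\langle\zeta,v\rangle-c\|v\|^2/2\}$, where $\zeta_i=2R^2r_i(|Z_i|+2)$. Corollary 3.3(b) bounds it by $C\Gamma$. $\square$

The next bound has the Gaussian tail exponent, with $\Gamma$ in place of $n$.

**Proposition 4.3.** *Let $\hat\theta\in\mathcal S(Y)$ and $\hat u=\hat\theta-\theta$. Then $\mathbb E\|\hat u\|^2\le C\Gamma$, and for $j\ge1$,*
$$
\sum_i\mathbb P(|\hat u_i|>j)\le C\,\Gamma\,e^{-j^2/2+2j}.
$$

*Proof.* Let $L\ge1$ and $v=(\hat u-L)_+\in\mathcal K$. Put $f(z)=(z-L)_++(z-L)_+^2$. On any bounded box, the map $(x,y)\mapsto x-sf(x-y)$ is nondecreasing in both variables when $s>0$ is small. Hence the vector $(\hat\theta_i-s(v_i+v_i^2))_i$ lies in $\mathcal P$ for small $s$, and optimality gives
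$$
\sum_iw_i\psi_i(e_i-L-v_i)(v_i+v_i^2)\ge0 .
$$
By (A), $\psi_i(z)\le-1/(3R)+(z+1)_+$ for all $z$. Let $d_i=(e_i-L+1)_+$ and $\zeta_i=6R^3d_i(1+d_i)$. Since $(d_i-v_i)_+(1+v_i)\le d_i(1+d_i)$, we obtain $2\sum_i(v_i+v_i^2)\le\langle\zeta,v\rangle$. Thus
$$
\|v\|^2\le\Lambda(\zeta):=\max_{x\in\mathcal K,\ x\ge0}\Big\{\langle\zeta,x\rangle-\sum_i(x_i+x_i^2)\Big\}.
$$

The first four moments of $\zeta_i$ are at most $C'e^{-(L-1)^2/2}$, where $C'$ depends only on $R$. Let $N=\lfloor e^{(L-1)^2/2}/C'\rfloor$, which is positive for $L\ge L_0(R)$. Let $S$ be a sum of $N$ independent copies of $\zeta$. Then $\mathbb ES_i\le1$ and $\mathbb E(S_i-\mathbb ES_i)^4\le19$. By (3) and Corollary 3.3(b),
$$
N\,\mathbb E\Lambda(\zeta)\le\mathbb E\Lambda(S)\le\mathbb E\max_{x\in\mathcal K}\{\langle S-\mathbb ES,x\rangle-\|x\|^2\}\le C\Gamma .
$$
The lower tail is symmetric. Therefore, for $L\ge L_0$,
$$\mathbb E\sum_i(|\hat u_i|-L)_+^2\le C\Gamma e^{-(L-1)^2/2}.$$

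Since $z^2\le2L_0^2[z]_1^2+2(|z|-L_0)_+^2$, Lemma 4.2 gives the first claim. For the second, take $L=j-1$ when $j\ge L_0+1$, and use Markov's inequality for smaller $j$. $\square$

### 4.2 The comparison theorem

Let $\chi_i(z)=z-\psi_i(z)$. We measure the departure from the quadratic loss by
$$
\omega(x)=\max_i\ \operatorname*{ess\,sup}_{|z|\le\sigma x}\chi_i'(z)\quad(x>0),\qquad
\mathcal E=\sum_{j\ge1}\omega(j)\,e^{-j^2/4+C_0j},
$$
where $C_0=C_2+7$ and $\omega(x)=0$ for $x\le0$.

**Theorem 4.4.** *Assume (A). There is a constant $C$, depending only on $R$, such that the following hold for every DAG and every $\theta\in\mathcal P$.*

*(i) Every random vector $\hat\theta\in\mathcal S(Y)$ satisfies*
$$\mathbb E\|\hat\theta-T_{\mathcal P}(Y)\|_W^2\le C\,\mathcal E D .$$

*(ii) For every $k$-contamination $Y^\circ$, every random vector $\hat\theta\in\mathcal S(Y^\circ)$ satisfies*
$$\mathbb E\sum_iw_i\min\{(\hat\theta_i-T_{\mathcal P}(Y)_i)^2,\sigma^2\}\le C\,(\mathcal ED+k\tau/\sigma).$$

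*Proof.* Rescale so that $\sigma=1$. We treat both cases together.

- In case (i), put $k=0$, $g=\hat\theta-T_{\mathcal P}(Y)$ and $h^\pm=T^\pm(Y)-\theta$.
- In case (ii), put $g=[\hat\theta-T_{\mathcal P}(Y)]_1$ and $h^\pm=u\pm\mathbf 1$.

In both cases $h=u+g$ lies in $\mathcal K$, is square-integrable, and satisfies $h^-\le h\le h^+$. Propositions 4.1 and 4.3 also apply to the quadratic loss. They show that $h^\pm$ are nondecreasing functions of $e$, and that for $j\ge2$,
$$
\sum_i\big\{\mathbb P(|u_i|>j)+\mathbb P(h_i^+>j)+\mathbb P(h_i^-<-j)\big\}\le C\Gamma e^{-j^2/2+3j}. \tag{10}
$$

*Step 1: a basic inequality.* Since $T_{\mathcal P}(Y)+g\in\mathcal P$, we have $\langle e-u,g\rangle_W\le0$. Apply (9) with $x=T_{\mathcal P}(Y)$, and write
$$\psi_i(e_i-h_i)=(e_i-u_i)-g_i-\chi_i(e_i-h_i).$$
This gives
$$
\|g\|_W^2\le-\sum_iw_i\chi_i(e_i)(h_i-u_i)+R^2\sum_it_i+2R^2k\tau, \tag{11}
$$
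where $t_i=|\chi_i(e_i)-\chi_i(e_i-h_i)|\,|h_i-u_i|$.

Let $B=\Gamma+\mathbb E\|u\|^2+\mathbb E\|h\|^2$. The variables $w_i\chi_i(e_i)$ are independent, centered, and bounded in absolute value by $R^2|Z_i|\omega(|Z_i|)$. By Corollary 3.3(a), the first term on the right of (11) has mean at most $C\mathcal EB$.

*Step 2: a pointwise bound on $t_i$.* Let $\Omega(x)=(1+x)^2\omega(x)$, which is nondecreasing on $\mathbb R$. Let $\phi(z)=\min(z^2,|z|)$, which is 2-Lipschitz. Dropping the index $i$, we claim that
$$
t\le4\,\Omega(|e|+2)\{\phi(u)+\phi(h)\}+2\,\Omega(|u|)\mathbf 1_{|u|>2}+8\,\Omega(h-e)\mathbf 1_{h>2}+8\,\Omega(e-h)\mathbf 1_{h<-2}. \tag{12}
$$
Put $x=\max(|e|,|e-h|)$. Then $|h|\le2x$ and $t\le|h|\,|h-u|\,\omega(x)$. There are four cases.

- If $|h|\le2$, then $x\le|e|+2$ and $|h||h-u|\le3\{\phi(u)+\phi(h)\}$.
- If $|h|>2$ and $|u|>2x$, then $|u|>2$ and $t\le2u^2\omega(|u|)$.
- If $|h|>2$, $|u|\le2x$ and $x=|e|$, then $t\le4\phi(h)|e|\omega(|e|)$.
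- If $|h|>2$, $|u|\le2x$ and $x>|e|$, then $t\le8\Omega(x)$. Here $x=h-e$ when $h>2$, and $x=e-h$ when $h<-2$.

This proves (12).

*Step 3: summing (12).* We bound its four terms in turn.

For the first term, center the multiplier $\Omega(|e_i|+2)$. Its mean is at most $C\mathcal E$, and $\phi(z)\le z^2$. Corollary 3.3(a) handles the centered part. The total is at most $C\mathcal EB$.

By (10), the second term contributes at most
$$C\Gamma\sum_{j\ge2}\Omega(j+1)e^{-j^2/2+3j}\le C\mathcal E\Gamma.$$

For the third term,
$$
\Omega(h_i-e_i)\mathbf 1_{h_i>2}\le\sum_{j\ge2}\Omega(j+1-e_i)\,\mathbf 1_{h_i^+>j}.
$$
In each summand the first factor is nonincreasing in $e$ and the second is nondecreasing. By Harris's inequality and (10), the sum over $i$ has mean at most
$$
C\Gamma\sum_{j\ge2}\sum_{l\ge0}e^{-(j^2+l^2)/2+3j}\,\Omega(j+l+2)\le C\mathcal E\Gamma .
$$
The last step uses $(j^2+l^2)/2\ge(j+l)^2/4$. The fourth term is treated in the same way, with $h^-$.

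*Step 4: conclusion.* By (1) and Proposition 2.1, $B\le C(D+\mathbb E\|g\|_W^2)$. Hence, for some $C'=C'(R)$,
$$
\mathbb E\|g\|_W^2\le C'\mathcal E\,(D+\mathbb E\|g\|_W^2)+2R^2k\tau .
$$
If $C'\mathcal E\le1/2$, this proves the theorem.

Otherwise, use $\|g\|\le\|u\|+\|\hat\theta-\theta\|$ in case (i), and $\|g\|\le\|u\|+\|[\hat\theta-\theta]_1\|$ in case (ii). Proposition 4.3 and Lemma 4.2 give $\mathbb E\|g\|_W^2\le C(D+k\tau)$, and now $D\le2C'\mathcal ED$. $\square$

**Corollary 4.5.** *Without contamination, the solution set satisfies*
$$\mathbb E\,\operatorname{diam}_W(\mathcal S(Y))^2\le C\mathcal ED.$$
*Every solution $\hat\theta$ satisfies $\mathbb E\|\hat\theta-\theta\|_W^2\le(1+C\sqrt{\mathcal E})^2D$.*

*Proof.* The diameter equals $\|T^+(Y)-T^-(Y)\|_W$. Both claims follow from Theorem 4.4(i), the triangle inequality and (1). $\square$

For constant $\theta$, $D$ is exactly the risk of $T_{\mathcal P}$. In that case the relative loss of efficiency tends to zero with $\mathcal E$, uniformly over all graphs.

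### 4.3 Huber and MBL losses

Let $\delta=\min_i\tau_i$. Then $\omega\le1$, and $\omega(j)=0$ for $j\le\delta/\sigma$. Summing the series gives
$$
\mathcal E\le C\exp\Big(-\frac{\delta^2}{4\sigma^2}+C_0\frac\delta\sigma\Big). \tag{13}
$$
For the Huber map $\tau=\delta$, and for the MBL map $\tau\le R^2\delta$.

The Gaussian tail might suggest the exponent $1/2$ in (13). However, a residual of size $\delta$ can also arise from an error of $\delta/2$ in the measurement and an opposite error of $\delta/2$ in the fit.

**Proposition 4.6.** *Consider the Huber loss with $\sigma_i=1$, $\theta=0$, and $\delta$ larger than an absolute constant.*

*(a) There is a DAG on which every $\hat\theta\in\mathcal S(Y)$ satisfies*
$$\mathbb E\|[\hat\theta-T_{\mathcal P}(Y)]_1\|^2\ge e^{-\delta^2/4-C\delta}D.$$

*(b) For every $k\ge1$, there are a DAG with $D\le k\delta$ and a $k$-contamination $Y^\circ$ such that every $\hat\theta\in\mathcal S(Y^\circ)$ satisfies*
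$$\mathbb E\|[\hat\theta-T_{\mathcal P}(Y)]_1\|^2\ge k\delta/10.$$

*Proof.* (a) Let $a=\delta/2$, $m=\lceil4\delta/\mathbb P(Z_1>a+1)\rceil$ and $N=10m\,\mathbb P(Z_1>a)$. Take a root $0$ and $m$ leaves $j$, with edges $(j,0)$. Gaussian tail bounds give
$$D\le m+1\le e^{\delta^2/8+C\delta},\qquad 1\le N\le e^{C\delta}.$$

With probability at least $1/2$, the following three events hold together, by Chebyshev's inequality, Markov's inequality and a union bound, respectively:

- at least $\delta+2$ leaves have $Y_j>a+1$;
- at most $N$ leaves have $Y_j>a$;
- no leaf has $Y_j>a+\delta$.

Independently, $Y_0\in[-a-2,-a-1]$ with probability at least $e^{-\delta^2/8-C\delta}$. We work on the intersection of these events.

Given the root value $t$, leaf $j$ is fitted by $\min(Y_j,t)$. Let $S(t)=\sum_{j\ge1}(Y_j-t)_+$. The quadratic root value solves $S(t)=t-Y_0$. Since $S(a)\ge\delta+2\ge a-Y_0$, we get $t\ge a$, and hence $S(t)\ge\delta+1$.

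A Huber root value $t'$ solves
$$\sum_{j\ge1}\psi((Y_j-t')_+)=\psi(t'-Y_0).$$
The left side exceeds $\delta$ for $t'\le a$, and it equals $S(t')$ for $t'\ge a$. So $t'>a$ and $S(t')=\delta$. As $S$ is $N$-Lipschitz on $[a,\infty)$, we have $|t-t'|\ge1/N$. The expected loss is therefore at least $e^{-\delta^2/8-C\delta}$, which proves (a).

(b) Take $k$ disjoint stars, each with a root $0$, $m=\lfloor\delta/4\rfloor$ leaves and edges $(0,j)$. Replace each root measurement by $\delta+3$. In one star, the Huber root value $t$ solves
$$\psi(\delta+3-t)=\sum_{j\ge1}\psi((t-Y_j)_+).$$
For $t\le3$, the left side equals $\delta$ and the right side is at most $\sum_j(3-Y_j)_+$. This sum is less than $\delta$ with probability tending to one as $\delta\to\infty$. On that event, every leaf is fitted above $3$.

On the clean data, $T_{\mathcal P}(Y)_j\le\max(Y_0,Y_j)$, which is at most $2$ with probability above $0.9$. The expected loss is thus at least $km/2\ge k\delta/10$. $\square$

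### 4.4 Log-hyperbolic cosine

Here $\chi_i'(z)=\tanh^2(z/\kappa)\le z^2/\kappa^2$, so
$$
\mathcal E\le C\sigma^2/\kappa^2,\qquad\tau=\kappa. \tag{14}
$$

Lemma 3.15 of BPG and the nonexpansiveness of $T_{\mathcal P}$ bound $\|\hat\theta-T_{\mathcal P}(Y)\|_W^2$ by $\sum_iw_i(e_i-\hat u_i)^6/(9\kappa^4)$. Proposition 4.3 controls these sixth moments. Together with Theorem 4.4(i), this gives
$$
\mathbb E\|\hat\theta-T_{\mathcal P}(Y)\|_W^2\le C\min\{D\sigma^2/\kappa^2,\ n\sigma^4/\kappa^4\}.
$$
The second term recovers the rate of BPG in mean square, without the sixth power of the range. The first term cannot be improved uniformly over graphs.

**Proposition 4.7.** *For every large $\kappa$, there are a DAG, standard deviations $\sigma_i\in\{1/2,1\}$ and $\theta\in\mathcal P$ such that the log-cosh solution satisfies*
$$\mathbb E\|\hat\theta-T_{\mathcal P}(Y)\|_W^2\ge c\,\kappa^{-2}D.$$

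*Proof.* Let $\gamma=\kappa^{-2}$ and $L=\lceil1/\gamma\rceil$. Take $L$ layers, with an edge from every vertex of layer $l$ to every vertex of layer $l+1$. Odd layers have $2m$ vertices with $\sigma_i=1$. Even layers have $m$ vertices with $\sigma_i=1/2$. Set $\theta_i=l\gamma$ on layer $l$. We let $m\to\infty$ with $\kappa$ fixed.

For either loss, the fit clips the data of layer $l$ to an interval $[t_{l-1},t_l]$, where $t_0=-\infty$ and $t_L=+\infty$. The objective is a sum of convex functions of the individual $t_l$, minimized subject to $t_1\le\dots\le t_{L-1}$.

First ignore this constraint. Write $t_l=l\gamma+x$, and let $s,s'$ be the standard deviations in layers $l$ and $l+1$. By the law of large numbers, the stationarity equation for $t_l$, divided by $2m$, converges to
$$
F_s(x)=F_{s'}(\gamma-x),\qquad F_s(x)=s^{-1}\,\mathbb E\psi((sZ_1-x)_+).
$$
The difference of the two sides is strictly decreasing in $x$, and its empirical version is monotone. So the empirical roots converge in probability to the root of the limiting equation.

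Uniformly for $|x|\le\gamma$,
$$
F_s(x)=\frac1{\sqrt{2\pi}}-\frac{x}{2s}-\beta s^2\gamma+O(\gamma^2).
$$
Here $\beta=0$ for the quadratic loss, and $\beta=2/(3\sqrt{2\pi})\in(0.26,0.27)$ for the log-cosh loss. The root is therefore
$$
x=\frac{\gamma}{3s'}\pm\frac{\beta\gamma}2+O(\gamma^2).
$$
For both losses it lies in $(0,\gamma)$. With probability tending to one, the unconstrained thresholds are thus ordered and give the two fits, and corresponding thresholds differ by at least $\gamma/10$.

In each layer $l<L$, at least a third of the vertices have $Y_i>(l+1)\gamma$, with probability tending to one. Both fits clip these vertices at their $l$-th threshold. Hence the expected squared distance is at least $c\gamma^2mL\ge c\gamma m$.

The vertices clipped at one threshold form a single block. An unclipped vertex either lies in one of the two outer layers or satisfies $|Y_i-\theta_i|\le\gamma$. For large $m$, it follows that
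$$D\le L+4m+C\gamma mL+o(m)\le Cm.$$
The ratio of the two bounds is at least $c\gamma$. $\square$

### 4.5 Tikhonov regularization

For $\varepsilon>0$, BPG use the map
$$T_\varepsilon(y)=\arg\min_{x\in\mathcal P}\{H_y(x)+\varepsilon\|x-T_{\mathcal P}(y)\|_W^2\}.$$

**Proposition 4.8.** *Theorem 4.4(i) holds for $T_\varepsilon(Y)$, uniformly in $\varepsilon>0$. If $\tau<\infty$, Theorem 4.4(ii) fails for $T_\varepsilon$ for every fixed $\varepsilon>0$, already with $k=1$.*

*Proof.* Let $x=T_\varepsilon(y)$ and $z=T_{\mathcal P}(y)$. Comparing objectives gives $\|x-z\|_W\le\|T^+(y)-z\|_W$, which proves the first claim.

The first-order condition in the direction $z-x$ gives
$$\varepsilon\|x-z\|_W^2\le\sum_iw_i\psi_i(y_i-x_i)(x_i-z_i).$$
Hence $\|x-z\|_W\le\tau(\sum_iw_i)^{1/2}/\varepsilon$, whatever the value of $y$.

Take a chain with $\theta=0$ and $\sigma_i=1$, and let $Y_1^\circ\to+\infty$. Every coordinate of $T_{\mathcal P}(Y^\circ)$ diverges, so every coordinate of $T_\varepsilon(Y^\circ)$ does too. The left side of (ii) then tends to $n$. Its right side is $O(\log n)$, because here $D=\sum_{j\le n}1/j$ (see Soloff et al., 2019). $\square$

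## 5 Posterior projection

Let the clean measurements be $M\sim\mathcal N(\theta,\Sigma)$, with $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $M^\circ$ be a $k$-contamination of $M$. Under a flat prior, the unconstrained posterior given data $y$ is $\Pi(\cdot\mid y)=\mathcal N(y,\Sigma)$.

Let $T$ be any measurable selection of $\mathcal S$. One choice is $(T^-+T^+)/2$, which is continuous and needs no regularization. Another is the limit of $T_\varepsilon$ as $\varepsilon\to0$ (BPG, Proposition 3.5). We compare the robust posterior built on the observed data with the quadratic posterior built on the clean data:
$$
\widetilde\Pi^\circ=T_\#\Pi(\cdot\mid M^\circ),\qquad\widetilde\Pi=(T_{\mathcal P})_\#\Pi(\cdot\mid M).
$$
Let $\widetilde D$ be the mean number of blocks under $\widetilde\Pi$, averaged over $M$. Let $\mathcal W$ be the Wasserstein distance of order 2 for the metric
$$d(x,y)=\Big(\sum_iw_i\min\{(x_i-y_i)^2,\sigma^2\}\Big)^{1/2}.$$

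**Corollary 5.1.** *For the Huber and MBL maps,*
$$
\mathbb E\,\mathcal W^2(\widetilde\Pi^\circ,\widetilde\Pi)\le C\Big\{\exp\Big(-\frac{\delta^2}{8\sigma^2}+C_0\frac\delta\sigma\Big)\widetilde D+\frac{k\delta}\sigma\Big\}.
$$
*For the log-cosh map, the bound is $C(\widetilde D\sigma^2/\kappa^2+k\kappa/\sigma)$. If $k=0$, the metric $d$ may be replaced by the $\|\cdot\|_W$-distance.*

*Proof.* Let $Z'$ be an independent standard Gaussian vector. Put $Y=M+\Sigma^{1/2}Z'$ and $Y^\circ=M^\circ+\Sigma^{1/2}Z'$. Given $(M,M^\circ)$, the pair $(T(Y^\circ),T_{\mathcal P}(Y))$ is a coupling of the two posteriors.

Unconditionally, $Y\sim\mathcal N(\theta,2\Sigma)$ and $Y^\circ$ is a $k$-contamination of $Y$. Halving all the weights changes none of the maps, and (A) holds for this model with $\sqrt2R$ in place of $R$. Apply Theorem 4.4 with (13) and (14). $\square$

For example, if $1\le k\le\widetilde D$, the choice $\delta/\sigma=\sqrt{8(1+\log(\widetilde D/k))}+8C_0$ gives
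$$\mathbb E\,\mathcal W^2(\widetilde\Pi^\circ,\widetilde\Pi)\le Ck\sqrt{1+\log(\widetilde D/k)},$$
whatever the sizes and positions of the outliers.

## 6 Conclusion

A hyperparameter equal to a fixed multiple of the noise level keeps the robust maps close to the quadratic projection on every partial order. The same hyperparameter limits the total effect of each outlier in the truncated distance. The approximation rates $e^{-\delta^2/(4\sigma^2)+O(\delta/\sigma)}$ and $\sigma^2/\kappa^2$ are the best possible uniformly over graphs. The guarantees hold for all minimizers, so non-uniqueness does not affect them.

The results have limits. They are bounds in expectation under Gaussian errors with known variances, whereas the bounds of BPG are deterministic. The hyperparameter is nonrandom, so the elbow rule of BPG is not covered. The constants depend on $R$ and are too large to serve as a numerical tuning rule.
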